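\documentclass[12pt]{article}
\usepackage[a4paper,total={6.8in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\ens}{\mathcal{E}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Testing Between Two Outlier Distributions\\ in a Heterogeneous Background}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A length-$n$ outlier sequence is independent and identically distributed (IID) according to either $Q_0$ or $Q_1$. It is shuffled with $M$ decoy sequences, each IID according to its own known distribution. We ask which collections of decoys prevent one from deciding between $Q_0$ and $Q_1$. When the decoys form finitely many groups, the Chernoff-Stein-type exponent is the length of a shortest path through the groups. When their distributions are chosen to hide the outlier as well as possible, the critical value of $M$ is linear in $n$, and the limiting error trade-off is Gaussian, with a parameter given by the Fisher-Rao distance between $Q_0$ and $Q_1$. When their distributions are drawn at random, the critical value is of order $n$ for binary alphabets, $n\log n$ for ternary alphabets, and $n^{(|\X|-1)/2}$ for every larger alphabet $\X$.
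\end{abstract}

\section{Introduction}

Suppose that a length-$n$ sequence on a finite alphabet $\X$ is independent and identically distributed (IID) according to one of two probability mass functions (PMFs): $Q_0$ under hypothesis $\mH_0$, and $Q_1$ under hypothesis $\mH_1$. If the error probability under $\mH_0$ may not exceed some $\ab\in(0,1)$, then the least error probability under $\mH_1$ decays with exponent $D(Q_0\|Q_1)$. This is the Chernoff-Stein lemma \cite{CT}. Wang \cite{Wang} recently considered the case where this sequence, the ``outlier,'' is placed at a random position among $e^{nR}$ sequences that are IID according to a third PMF $P\ll Q_1$, and showed that the exponent becomes
\begin{equation}\label{eq:wang}
\min\Big\{D(Q_0\|Q_1),\ \big(D(Q_0\|P)-R\big)^+ +\min_{\tau\colon D(\tau\|P)\le R}D(\tau\|Q_1)\Big\}.
\end{equation}
(Our logarithms are natural.) As observed there, the second term can be the smaller one even as $R\downarrow0$. Still, \eqref{eq:wang} vanishes only if $R\ge\max\{D(Q_0\|P),D(Q_1\|P)\}$. With a common distribution $P$, it thus takes exponentially many sequences to hide the distribution of the outlier.

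We allow the background sequences, which we call \emph{decoys}, to have different distributions, all known to the tester. Which backgrounds hide the outlier, and how large must they be? The question has no counterpart with a single $P$, because different decoys can cooperate: the outlier passes for one decoy, which passes for a second, and so on, until the last one passes for an outlier of the other kind.

We give three answers. For finitely many groups of decoys, the exponent is the length of a shortest path (Theorem~\ref{thm:path}); the two terms in \eqref{eq:wang} are the two paths in a graph with three nodes. If the PMFs of $M$ decoys may be chosen freely, then the outlier can be hidden if and only if $M/n\to\infty$, and we find the exact limit of the error probability when $M$ is proportional to $n$ (Theorem~\ref{thm:best}). If the PMFs are drawn at random, then the number of decoys needed depends on the alphabet, with an extra logarithmic factor in the ternary case (Theorem~\ref{thm:random}).

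Our problem differs from those in \cite{CW,MW}, where each anonymous source supplies one sample and the hypothesis affects a positive fraction of the sources. It also differs from matching sequences to their sources \cite{Unn}, since we do not seek the labels. Han and Niles-Weed \cite[Theorem~1.6]{HN} bound the total variation distance between two shuffled products that differ in one factor. Their bound is of order $M^{-1/2}$, but its constant involves a $\chi^2$-diameter, which in our setting is exponential in $n$. The background in Theorem~\ref{thm:random} is that of Montazeri, Houmansadr, and Pishro-Nik \cite{MHP}, who study whether the data of one user, whose PMF is known, can be recovered; see Remark~\ref{rem:privacy}.

Several of our tools come from the study of infinite perturbed lattices. Holroyd and Soo \cite{HS} use linear statistics to detect a deleted point in one and two dimensions. Peres and Sly \cite{PS} conceal a deletion in higher dimensions by shifting points along the random paths of Benjamini, Pemantle, and Peres \cite{BPP}; they also use couplings that split a common component off neighboring distributions. We use all of these ideas. For the ternary converse we instead shift Poisson counts by fractional amounts. That argument rests on the absence of vortices, an idea familiar from the plane rotator model \cite{FS}. Finally, the fact that many small steps along a geodesic have a total relative entropy proportional to its squared length is known from thermodynamics \cite{NSAA}.

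Section~\ref{sec:result} states the results, and Section~\ref{sec:review} collects known facts. Sections~\ref{sec:move} and~\ref{sec:poisson} develop two tools. The direct parts are proven in Section~\ref{sec:direct} and the converse parts in Section~\ref{sec:converse}. Section~\ref{sec:final} contains closing remarks.

\section{Setup and Results}\label{sec:result}

Fix distinct PMFs $Q_0,Q_1$ on $\X$, and let $d\triangleq|\X|-1$. We assume that $Q_1$ has full support and, except in Theorem~\ref{thm:path}, that $Q_0$ does too. There are $M+1$ independent sequences of length $n$. The outlier is IID $\sim Q_0$ under $\mH_0$ and IID $\sim Q_1$ under $\mH_1$. The $j$th decoy is IID $\sim P_j$ under both hypotheses. The number $M$ and the PMFs $P_1,\ldots,P_M$ may depend on $n$.

The tester knows all the PMFs and sees the sequences in a uniformly random order. Equivalently, it sees their multiset, which we call the \emph{ensemble}. Tests may be randomized. For $\ab\in(0,1)$, let $p(n,\ab)$ be the least error probability under $\mH_1$ among tests whose error probability under $\mH_0$ is at most $\ab$. A test that ignores the ensemble shows that $p(n,\ab)\le1-\ab$.

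First suppose that the decoys form $k$ groups, with $k$ fixed. Group $i$ has $M_i\ge1$ members that are IID $\sim V_i$, where $V_i$ is fixed and $\frac1n\log M_i\to R_i\in[0,\infty)$. Put $V_0\triangleq Q_1$, $V_{k+1}\triangleq Q_0$, and $R_0=R_{k+1}\triangleq0$. On the nodes $0,\ldots,k+1$, give the directed edge $(i,j)$ the length
\begin{equation}\label{eq:length}
c(i,j)\triangleq\min_{\tau\colon D(\tau\|V_j)\le R_j}\big(D(\tau\|V_i)-R_i\big)^+ .
\end{equation}

\begin{theorem}\label{thm:path}
Suppose that $V_1,\ldots,V_k$ have the same support, and let $\theta$ be the length of a shortest path from node $0$ to node $k+1$. Then, for every $\ab\in(0,1)$,
\begin{equation}
\lim_{n\to\infty}\frac1n\log p(n,\ab)=-\theta .
\end{equation}
\end{theorem}

\begin{remark}
For $k=1$ this is \eqref{eq:wang}. In general $\theta$ can be smaller than the exponent for each group alone. At rate zero, $c(i,j)=D(V_j\|V_i)$. Let $Q_1,V_1,V_2,Q_0$ be Bernoulli with parameters $0.1$, $0.35$, $0.65$, $0.9$. The exponent is about $1.76$ without decoys, $0.89$ with one decoy $\sim V_1$, $1.05$ with one decoy $\sim V_2$, and $0.58$ with both.
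\end{remark}

Next let the background be chosen against the tester. Denote by $p^*(n,\ab)$ the supremum of $p(n,\ab)$ over all PMFs $P_1,\ldots,P_M$. Let $\Phi$ be the standard Gaussian distribution function, and let
\begin{equation}
\Delta\triangleq2\arccos\sum_{\xi\in\X}\sqrt{Q_0(\xi)Q_1(\xi)}
\end{equation}
be the Fisher-Rao distance between $Q_0$ and $Q_1$.

\begin{theorem}\label{thm:best}
Let $\ab\in(0,1)$. If $M\to\infty$ and $M/n\to0$, then
\begin{equation}\label{eq:besta}
\lim_{n\to\infty}\frac Mn\log p^*(n,\ab)=-\frac{\Delta^2}{2}.
\end{equation}
If $M/n\to\kappa\in(0,\infty]$, then
\begin{equation}\label{eq:bestb}
\lim_{n\to\infty}p^*(n,\ab)=\Phi\Big(\Phi^{-1}(1-\ab)-\frac{\Delta}{\sqrt\kappa}\Big).
\end{equation}
Both limits are attained by decoys equally spaced along the Fisher-Rao geodesic from $Q_1$ to $Q_0$.
\end{theorem}

Finally, let $P_1,\ldots,P_M$ be drawn independently from a fixed density on the probability simplex that is bounded and bounded away from zero. They are revealed to the tester, so $p(n,\ab)$ is a random variable. Define
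\begin{equation}
m_d(n)\triangleq\begin{cases}n,&d=1\\ n\log n,&d=2\\ n^{d/2},&d\ge3.\end{cases}
\end{equation}

\begin{theorem}\label{thm:random}
For every $\ab\in(0,1)$, $p(n,\ab)$ tends in probability to $0$ if $M/m_d(n)\to0$, and to $1-\ab$ if $M/m_d(n)\to\infty$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:path}--\ref{thm:random}]
See Section~\ref{sec:direct} for the upper bounds on the error probability, and Section~\ref{sec:converse} for the lower bounds.
\end{proof}

\begin{remark}\label{rem:privacy}
According to \cite{MHP}, shuffling protects the data of an individual once $M$ exceeds $n^{d/2}$ by a polynomial factor. For $d\ge3$, Theorem~\ref{thm:random} has the threshold $n^{d/2}$ as well. For $d=1,2$, the distribution of the outlier can be tested even when many decoys have types as close to that of the outlier as the sampling noise, $n^{-1/2}$. For $d=1$ this regime extends from $M\approx\sqrt n$ to $M\approx n$.
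\end{remark}

\section{Review of Types and Random Paths}\label{sec:review}

We write $\tau[x^n]$ for the type of $x^n$ and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes positive constants that do not depend on $n$, $M$, or $P_1,\ldots,P_M$, and that may change between appearances. The first two propositions follow from the method of types \cite{CT} and Hoeffding's inequality, respectively.

\begin{proposition}\label{prop:types}
There are at most $(n+1)^{|\X|}$ types. The probability that a sequence IID $\sim P$ has a given type $\tau$ lies between $(n+1)^{-|\X|}e^{-nD(\tau\|P)}$ and $e^{-nD(\tau\|P)}$.
\end{proposition}

\begin{proposition}\label{prop:hoeffding}
The type $\tau$ of a sequence IID $\sim P$ satisfies $\E\|\tau-P\|^2\le1/n$ and, for all $y>0$,
\begin{equation}
\Pr\big[n\|\tau-P\|^2>y\big]\le2|\X|e^{-2y/|\X|}.
\end{equation}
\end{proposition}

A path in $\mathbb Z^3$ is \emph{oriented} if each of its steps is a standard basis vector.

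\begin{proposition}[{\cite[Theorem~1.3]{BPP}}]\label{prop:eit}
There are a random infinite oriented path $\Gamma$ from the origin of $\mathbb Z^3$ and a number $\varrho<1$ such that, for every $m$, two independent copies of $\Gamma$ share at least $m$ edges with probability at most $C\varrho^m$.
\end{proposition}

\section{Moving a Sequence Between Groups}\label{sec:move}

The following proposition gives the length \eqref{eq:length} its meaning. It will be applied once for each edge of a path.

\begin{proposition}\label{prop:move}
Fix PMFs $W\ll V$, and let $a,b\ge0$ be integers with $\frac1n\log(a+1)\to R$ and $\frac1n\log(b+1)\to R'$, both finite. Let $U_1,\ldots,U_{a+1}$ be sequences IID $\sim V$ and $Y_1,\ldots,Y_{b+1}$ sequences IID $\sim W$, all independent. Let $\ens$ be the ensemble of all of them except $U_{a+1}$, and $\ens'$ the ensemble of all of them except $Y_1$. Put
\begin{equation}
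c\triangleq\min_{\tau\colon D(\tau\|W)\le R'}\big(D(\tau\|V)-R\big)^+ .
\end{equation}
For every $\delta>0$ there is a nonnegative function $\Lambda$ of $(U_1,\ldots,U_a,Y_1,\ldots,Y_{b+1})$ such that
\begin{gather}
\E[\psi(\ens')]\ge\E[\Lambda\,\psi(\ens)]\quad\text{for all functions }\psi\ge0,\label{eq:move1}\\
\lim_{n\to\infty}\Pr\big[\Lambda\ge e^{-n(c+\delta)}\big]=1.\label{eq:move2}
\end{gather}
\end{proposition}

\begin{proof}
There is a PMF $\tau^*\ll W$ with $(D(\tau^*\|V)-R)^+<c+\delta/2$ such that either $\tau^*=W$ or $D(\tau^*\|W)<R'$. Indeed, if $R'=0$ we take $W$, and otherwise we move a minimizer slightly towards $W$, using $W\ll V$. Let $\mathcal T$ be the set of sequences whose types satisfy $|\tau(\xi)-\tau^*(\xi)|\le\eta\tau^*(\xi)$ for all $\xi$. Choose $\eta>0$ so small that the ratio $V^{\times n}/W^{\times n}$ varies over $\mathcal T$ by a factor of at most $e^{n\delta/4}$. With $u\triangleq V^{\times n}(\mathcal T)$ and $v\triangleq W^{\times n}(\mathcal T)$, this ratio is then at least $e^{-n\delta/4}u/v$ on $\mathcal T$.

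Let $N$ and $N'$ count the members of $\mathcal T$ among $U_1,\ldots,U_a$ and among $U_1,\ldots,U_{a+1}$, respectively. Define
\begin{equation}
\Lambda\triangleq\frac{a+1}{(b+1)(N+1)}\sum_{j\colon Y_j\in\mathcal T}\frac{V^{\times n}(Y_j)}{W^{\times n}(Y_j)}.
\end{equation}
We use the symmetry of the $Y_j$, change the distribution of $Y_1$, and then use the symmetry of the $U_i$. With $0/0=0$, this gives
\begin{equation}
\E[\Lambda\psi(\ens)]=(a+1)\,\E\Big[\frac{\ind\{U_{a+1}\in\mathcal T\}}{N'}\,\psi(\ens')\Big]=\E\big[\ind\{N'\ge1\}\psi(\ens')\big],
\end{equation}
which proves \eqref{eq:move1}.

By Proposition~\ref{prop:types}, $u\ge e^{-nD(\tau^*\|V)-o(n)}$ and $v\ge e^{-nD(\tau^*\|W)-o(n)}$. Hence $(b+1)v\to\infty$ if $D(\tau^*\|W)<R'$, while $v\to1$ if $\tau^*=W$. In either case Chebyshev's inequality shows that, with probability tending to one, at least $(b+1)v/2$ of the $Y_j$ lie in $\mathcal T$. By Markov's inequality, $N+1\le n(1+au)$ with probability at least $1-1/n$. When both events occur,
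\begin{equation}
\Lambda\ge e^{-n\delta/4}\frac{(a+1)u}{2n(1+au)}\ge\frac{e^{-n\delta/4}}{4n}\min\{1,(a+1)u\}\ge e^{-n(c+3\delta/4)-o(n)}.\qedhere
\end{equation}
\end{proof}

\section{Shifting Poisson Counts}\label{sec:poisson}

This section prepares the converse part of Theorem~\ref{thm:random}. We first define a shift of the Poisson distribution by a fraction of a unit.

For a summable function $q$ on $\mathbb Z$, write $\hat q(s)\triangleq\sum_mq(m)e^{ims}$. Let $w$ be the Poisson PMF of mean $\lambda$, so that $\hat w(s)=\exp(\lambda(e^{is}-1))$. Fix a smooth even function $\chi$ with values in $[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For $t\in[0,1]$, define the signed measure $q_t$ on $\mathbb Z$ by
\begin{equation}\label{eq:qt}
\hat q_t(s)=\chi(s)\,\hat w(s)\,e^{its},\qquad|s|\le\pi .
\end{equation}

\begin{proposition}\label{prop:frac}
Let $\mathcal H$ be a finite set and let $t_h\in[0,1]$ for $h\in\mathcal H$. Put $B\triangleq\big(\exp(\frac2\lambda\sum_ht_h^2)-1\big)^{1/2}$. If $\lambda$ exceeds a constant that depends only on $\chi$, then
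\begin{equation}
\Big\|\bigotimes_{h\in\mathcal H}q_{t_h}-w^{\otimes\mathcal H}\Big\|_1\le B+(1+B)\Big(\exp\big(|\mathcal H|e^{-\lambda/20}\big)-1\Big).
\end{equation}
\end{proposition}

\begin{proof}
Let $w^{(j)}$ be the $j$th derivative of $w$ with respect to $\lambda$. Its transform is $\hat w(s)(e^{is}-1)^j$. With $J\triangleq\lfloor\lambda/10\rfloor$, define
\begin{equation}
\tilde q_t\triangleq\sum_{j=0}^J\binom tjw^{(j)} .
\end{equation}
This function is supported on the nonnegative integers and sums to one. Note that $|\binom tj|\le t$ for $j\ge1$.

Writing the mean as a subscript, we have $\sum_mw_{\lambda+x}(m)w_{\lambda+y}(m)/w_\lambda(m)=e^{xy/\lambda}$. Differentiating at $x=y=0$ gives the orthogonality relation of the Charlier polynomials, $\sum_mw^{(j)}(m)w^{(l)}(m)/w(m)=\ind\{j=l\}\,j!/\lambda^j$. Therefore
\begin{equation}
\sum_{m\ge0}\frac{\tilde q_t(m)^2}{w(m)}\le1+t^2\sum_{j=1}^J\frac{j!}{\lambda^j}\le1+\frac{2t^2}\lambda .
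\end{equation}
Multiplying over $h$ and using the Cauchy-Schwarz inequality, we obtain
\begin{equation}\label{eq:tilde}
\Big\|\bigotimes_h\tilde q_{t_h}-w^{\otimes\mathcal H}\Big\|_1\le B .
\end{equation}

Now let $r\triangleq q_t-\tilde q_t$, so that
\begin{equation}
\hat r(s)=\hat w(s)\Big(\chi(s)e^{its}-\sum_{j=0}^J\binom tj(e^{is}-1)^j\Big).
\end{equation}
If $|s|\le1/2$, then $|e^{is}-1|\le1/2$ and the bracket is the tail of the binomial series of $e^{its}$. The bracket and its derivative are thus $O(\lambda2^{-J})$. If $1/2\le|s|\le\pi$, then they are $O(\lambda2^J)$, whereas $|\hat w(s)|=e^{-\lambda(1-\cos s)}\le e^{-0.1224\lambda}$. Since $|\hat w'|=\lambda|\hat w|$ and $(\log2)/10<0.0694$, both $\hat r$ and $\hat r'$ are $O(\lambda^2e^{-0.053\lambda})$, uniformly in $s$ and $t$. By Parseval's identity and the Cauchy-Schwarz inequality, $\|r\|_1\le C(\sup|\hat r|+\sup|\hat r'|)$, which is at most $e^{-\lambda/20}$ for large $\lambda$.

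Expanding the product and using $\|\tilde q_t\|_1\ge1$ gives
\begin{equation}
\Big\|\bigotimes_hq_{t_h}-\bigotimes_h\tilde q_{t_h}\Big\|_1\le\Big((1+e^{-\lambda/20})^{|\mathcal H|}-1\Big)\prod_h\|\tilde q_{t_h}\|_1 .
\end{equation}
The last product equals $\|\bigotimes_h\tilde q_{t_h}\|_1$, which is at most $1+B$ by \eqref{eq:tilde}.
\end{proof}

Let $G_L$ be the graph on $\{0,\ldots,2L\}\times\{-L,\ldots,L\}^{d-1}$ in which two vertices are adjacent if their $\ell_\infty$-distance is one. Single out the vertices $v_1\triangleq(0,0)$ and $v_0\triangleq(2L,0)$. A \emph{half-edge} is a pair $h=(e,v)$, where $v$ is an endpoint of the edge $e$. For a vector $A$ indexed by half-edges, let $\partial A$ be the vector indexed by edges and vertices with
\begin{equation}
(\partial A)_e\triangleq\sum_{v\in e}A_{(e,v)},\qquad(\partial A)_v\triangleq\sum_{e\ni v}A_{(e,v)} .
\end{equation}
Let $\delta_v$ denote the unit vector at $v$.

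\begin{proposition}\label{prop:grid}
Let the components of $A$ be independent and Poisson of mean $\lambda$, and let $L\to\infty$. Suppose that $\lambda/L\to\infty$ if $d=1$, that $\lambda/\log L\to\infty$ if $d=2$, and that $\lambda\to\infty$ if $d\ge3$. Then the total variation distance between $\partial A+\delta_{v_0}$ and $\partial A+\delta_{v_1}$ tends to zero.
\end{proposition}

\begin{proof}
Consider a random path $\gamma$ from $v_1$ to $v_0$, independent of $A$, whose vertices are $(l,y_{\min\{l,2L-l\}})$ for $l=0,\ldots,2L$. Let $I$ be the number of edges shared by two independent copies of $\gamma$. We choose $y_0,\ldots,y_L$ as follows.
\begin{itemize}
\item For $d=1$ there is no choice, and $I=2L$.
\item For $d=2$, let $y_l=\lfloor lU\rfloor$ with $U$ uniform on $[0,1)$. Two copies of $y_l$ agree with probability $1/l$ for $l\ge1$, so $\E I\le2(1+\log L)$.
\item For $d\ge3$, let $y_l$ consist of the first two coordinates of the $l$th vertex of the path $\Gamma$ in Proposition~\ref{prop:eit}, padded with zeros. Since $(l,y_l)$ determines that vertex, $I$ has an exponential tail, uniformly in $L$.
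\end{itemize}
Let $a_\gamma$ be the indicator vector of the half-edges by which $\gamma$ leaves a vertex, and $b_\gamma$ that of the half-edges by which it enters one. Then
\begin{equation}\label{eq:boundary}
\partial a_\gamma+\delta_{v_0}=\partial b_\gamma+\delta_{v_1}.
\end{equation}

\textbf{Case 1:} $d\ne2$. Given $\gamma$, the likelihood ratio of $A+a_\gamma$ with respect to $A$ is the product of $A_h/\lambda$ over the half-edges $h$ selected by $a_\gamma$. Its average over $\gamma$ has second moment $\E(1+1/\lambda)^I$, which tends to one. Hence $A+a_\gamma$, and likewise $A+b_\gamma$, approaches $A$ in total variation. The claim follows from \eqref{eq:boundary}.

\textbf{Case 2:} $d=2$. Put $a\triangleq\E a_\gamma$ and $b\triangleq\E b_\gamma$. Then $\sum_ha_h^2=\sum_hb_h^2=\E I=o(\lambda)$, and there are $O(L^2)$ half-edges. By Proposition~\ref{prop:frac}, both $\bigotimes_hq_{a_h}$ and $\bigotimes_hq_{b_h}$ approach the distribution of $A$ in $\ell_1$. It therefore suffices to show that the image of the first under $\partial(\cdot)+\delta_{v_0}$ \emph{equals} the image of the second under $\partial(\cdot)+\delta_{v_1}$.

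We compare their Fourier transforms at a point $\vartheta$, indexed by edges and vertices. For $h=(e,v)$, let $s_h\in(-\pi,\pi]$ be congruent to $\vartheta_e+\vartheta_v$ modulo $2\pi$. By \eqref{eq:qt}, the two transforms are $\prod_h\chi(s_h)\hat w(s_h)$ multiplied by
\begin{equation}\label{eq:phases}
\exp\Big(i\vartheta_{v_0}+i\sum_ha_hs_h\Big)\quad\text{and}\quad\exp\Big(i\vartheta_{v_1}+i\sum_hb_hs_h\Big),
\end{equation}
respectively. Both vanish unless $|s_h|\le1$ for every $h$, so assume this. For an edge $e$ traversed from $v$ to $v'$, put $\omega(v,v')\triangleq s_{(e,v')}-s_{(e,v)}$. This is congruent to $\vartheta_{v'}-\vartheta_v$ and at most $2$ in absolute value. The sum of $\omega$ around a triangle is thus a multiple of $2\pi$ of absolute value at most $6$, so it is zero.

Every cycle in $G_L$ is a sum of triangles: a diagonal forms a triangle with two axis-parallel edges, cycles of the square grid are sums of unit squares, and a unit square is a sum of two triangles. Consequently the sum of $\omega$ along $\gamma$ is a real number $\Omega$ that does not depend on $\gamma$. It is congruent to $\vartheta_{v_0}-\vartheta_{v_1}$. Averaging over $\gamma$ gives $\sum_h(b_h-a_h)s_h=\Omega$, so the two factors in \eqref{eq:phases} agree.
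\end{proof}

\section{Proof of Direct Parts}\label{sec:direct}

Each of the three tests compares $\sum f(\tau)$ with a threshold, where the sum runs over the types of all $M+1$ sequences. Only the function $f$ and the threshold change.

\subsection{Groups of Decoys}

\paragraph{Decision rule.} Fix $\epsilon>0$. Define $c_\epsilon$ as in \eqref{eq:length}, with each $R_i$, $0\le i\le k+1$, replaced by $R_i+\epsilon$. Let $g(j)$ be the distance from node $0$ to node $j$ under $c_\epsilon$. It is finite because $Q_1$ has full support, and $g(0)=0$. Put
\begin{equation}
f(\tau)\triangleq\min_{0\le i\le k+1}\Big\{g(i)+\big(D(\tau\|V_i)-R_i-\epsilon\big)^+\Big\}.
\end{equation}
Declare $\mH_0$ if and only if $\sum f(\tau)\ge\sum_{i=1}^kM_ig(i)+g(k+1)$.

In the analysis we regard the outlier as the only member of group $k+1$ under $\mH_0$, and of group $0$ under $\mH_1$.

\paragraph{Error under $\mH_0$.} If $D(\tau\|V_j)\le R_j+\epsilon$, then $f(\tau)=g(j)$. Indeed, the $i$th term in the minimum is at least $g(i)+c_\epsilon(i,j)\ge g(j)$, and the $j$th term equals $g(j)$. By Proposition~\ref{prop:types} and the union bound, with probability tending to one every member of every group $j$ satisfies $D(\tau\|V_j)\le R_j+\epsilon$. The sum then equals the threshold, and $\mH_0$ is declared.

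\paragraph{Error under $\mH_1$.} We always have $f(\tau)-g(j)\le(D(\tau\|V_j)-R_j-\epsilon)^+$. By Proposition~\ref{prop:types}, the type of a member of group $j$ therefore satisfies
\begin{equation}
\E\,e^{n(f(\tau)-g(j))}\le1+(n+1)^{|\X|}e^{-n(R_j+\epsilon)} .
\end{equation}
The product of these bounds over all sequences tends to one. By Markov's inequality, the error probability is at most $(1+o(1))e^{-ng(k+1)}$.

As $\epsilon\downarrow0$, compactness and the lower semicontinuity of relative entropy give $c_\epsilon(i,j)\uparrow c(i,j)$. There are finitely many simple paths, so $g(k+1)\to\theta$. This proves the direct part of Theorem~\ref{thm:path}.

\subsection{Arbitrary Decoys}\label{sec:directbest}

The bounds below hold along every sequence of backgrounds, and hence for $p^*$. The case $\kappa=\infty$ is the trivial bound $1-\ab$, so we assume $M=O(n)$.

\paragraph{Decision rule.} Square roots of PMFs are unit vectors. Let $\zeta$ be the unit vector orthogonal to $\sqrt{Q_1}$ for which
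\begin{equation}\label{eq:zeta}
\sqrt{Q_0}=\cos(\Delta/2)\sqrt{Q_1}+\sin(\Delta/2)\,\zeta .
\end{equation}
Since $\zeta$ has entries of both signs, $h(P)\triangleq\langle\sqrt P,\zeta\rangle$ lies in $(-1,1)$ for every PMF $P$. The function $F\triangleq2\arcsin h$ satisfies $F(Q_1)=0$ and $F(Q_0)=\Delta$. At a PMF $P$ of full support, its gradient has entries $\zeta(\xi)/\sqrt{P(\xi)(1-h(P)^2)}$. As a function of $\xi\sim P$, the gradient thus has variance exactly one.

Fix a small $\epsilon>0$, let $P_\epsilon\triangleq(1-\epsilon)P+\epsilon/|\X|$, and put $f(P)\triangleq F(P_\epsilon)$. Then $f$ is smooth up to the boundary of the simplex, and $\Delta_\epsilon\triangleq f(Q_0)-f(Q_1)$ tends to $\Delta$ as $\epsilon\downarrow0$. Because $(1-\epsilon)P\le P_\epsilon$,
\begin{equation}\label{eq:gradient}
\Var_P\big(\nabla f(P)\big)\le(1-\epsilon)\Var_{P_\epsilon}\big(\nabla F(P_\epsilon)\big)\le1\quad\text{for every PMF }P .
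\end{equation}
With $\tau_j$ denoting the type of the $j$th decoy, the tester computes
\begin{equation}
S\triangleq\sum f(\tau)-\sum_{j=1}^M\E f(\tau_j)-f(Q_1)
\end{equation}
and declares $\mH_0$ if $S$ is large. The thresholds are given below.

\paragraph{Fluctuations of one term.} Let $\tau$ be the type of a sequence IID $\sim P$. Write
\begin{equation}
f(\tau)-\E f(\tau)=\ell+r,\qquad\ell\triangleq\langle\nabla f(P),\tau-P\rangle .
\end{equation}
By \eqref{eq:gradient}, $\ell$ is the average of $n$ independent centered variables that are bounded by $C$ and have variance at most one. The variable $r$ is the centered Taylor remainder, and the remainder is at most $C\|\tau-P\|^2$ in absolute value. By Proposition~\ref{prop:hoeffding}, $nr$ has an exponential tail, uniformly in $n$ and $P$. Hence $|\E f(\tau)-f(P)|\le C/n$ and $\E r^2\le C/n^2$. Moreover, for $|\mu|\le n/C$,
\begin{equation}\label{eq:mgf}
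\log\E e^{\mu\ell}\le\frac{\mu^2}{2n}e^{C|\mu|/n},\qquad\log\E e^{\mu r}\le\frac{C\mu^2}{n^2}.
\end{equation}
In particular, $S$ has mean $\Delta_\epsilon+O(1/n)$ under $\mH_0$, mean $O(1/n)$ under $\mH_1$, and variance $O(M/n)$ under both.

\paragraph{Errors when $M/n\to0$.} Use the threshold $x\triangleq(1-\epsilon)\Delta_\epsilon$. The error probability under $\mH_0$ tends to zero by Chebyshev's inequality. Take $\mu\triangleq xn/((1+\epsilon)M)$, which is $o(n)$ because $M\to\infty$. H\"older's inequality with exponents $1+\epsilon$ and $1+1/\epsilon$, together with \eqref{eq:mgf}, gives $\log\E e^{\mu(\ell+r)}\le(1+\epsilon+o(1))\mu^2/(2n)$. By the Chernoff bound, the logarithm of the error probability under $\mH_1$ is at most
\begin{equation}
-\mu\big(x-O(1/n)\big)+(M+1)\big(1+\epsilon+o(1)\big)\frac{\mu^2}{2n}=-(1+o(1))\frac{x^2n}{2(1+\epsilon)M}.
\end{equation}
Letting $\epsilon\downarrow0$ proves the direct part of \eqref{eq:besta}.

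\paragraph{Errors when $M/n\to\kappa\in(0,\infty)$.} The sum of all the terms $r$ tends to zero in probability, and so does the term $\ell$ of the outlier. The terms $\ell$ of the decoys add up to a sum of independent centered variables bounded by $C/n$, with a known variance $\sigma_n^2\le M/n$. The tester adds to $S$ an independent centered Gaussian variable of variance $M/n-\sigma_n^2$. By Lindeberg's theorem, the result is asymptotically $\mathcal N(\Delta_\epsilon,\kappa)$ under $\mH_0$ and $\mathcal N(0,\kappa)$ under $\mH_1$.

Use the threshold $\Delta_\epsilon-z\sqrt\kappa$, where $z>\Phi^{-1}(1-\ab)$. The two error probabilities tend to $1-\Phi(z)<\ab$ and $\Phi(z-\Delta_\epsilon/\sqrt\kappa)$. Letting $z\downarrow\Phi^{-1}(1-\ab)$ and $\epsilon\downarrow0$ proves the direct part of \eqref{eq:bestb}.

\subsection{Random Decoys}

\paragraph{Decision rule.} Assume $M/m_d(n)\to0$. Put $\rho\triangleq\|Q_0-Q_1\|/2$, $r\triangleq n^{-1/4}$, and
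\begin{equation}
f(\tau)\triangleq\begin{cases}\big(1-\|\tau-Q_0\|/\rho\big)^+,&d=1\\[1mm]
\min\Big\{1,\dfrac{\big(\log(\rho/\|\tau-Q_0\|)\big)^+}{\log(\rho/r)}\Big\},&d=2\\[3mm]
\ind\{\|\tau-Q_0\|\le K_n/\sqrt n\},&d\ge3.\end{cases}
\end{equation}
In the last case, $K_n\to\infty$ so slowly that $K_n=o(\sqrt n)$ and $MK_n^dn^{-d/2}\to0$. Declare $\mH_0$ if and only if $\sum f(\tau)-\sum_j\E[f(\tau_j)\mid P_j]>1/2$.

\paragraph{Errors under both hypotheses.} By Proposition~\ref{prop:hoeffding}, the term of the outlier tends in probability to $1$ under $\mH_0$ and to $0$ under $\mH_1$. It thus suffices to show that
\begin{equation}\label{eq:var}
M\,\E\big[\Var(f(\tau_1)\mid P_1)\big]\to0 .
\end{equation}
For then both error probabilities tend to zero on average over the background, and hence in probability.

For $d=1$, $f$ is $1/\rho$-Lipschitz, so the conditional variance is at most $1/(n\rho^2)$.

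For $d=2$, the gradient of $f$ at $y$ vanishes if $\|y-Q_0\|<r$, and otherwise has norm at most $1/(\|y-Q_0\|\log(\rho/r))$. Hence, if $\|\tau-P\|\le r/2$,
\begin{equation}
|f(\tau)-f(P)|\le\frac{2\|\tau-P\|}{\max\{\|P-Q_0\|,r\}\log(\rho/r)} .
\end{equation}
For a sequence IID $\sim P$, that condition fails with probability at most $6e^{-\sqrt n/6}$. The integral of $\max\{\|P-Q_0\|,r\}^{-2}$ over the two-dimensional simplex is $O(\log n)$. The expectation in \eqref{eq:var} is therefore $O(1/(n\log n))$.

For $d\ge3$, the expectation is at most $\Pr[f(\tau_1)=1]$. If $P_1$ is uniform on the simplex, then $\tau_1$ is uniform over the $\binom{n+d}d$ types, of which $O((K_n\sqrt n)^d)$ satisfy $f=1$. As the density of $P_1$ is bounded, $\Pr[f(\tau_1)=1]=O(K_n^dn^{-d/2})$.

This proves \eqref{eq:var} in every case, and with it the direct part of Theorem~\ref{thm:random}.

\section{Proof of Converse Parts}\label{sec:converse}

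\subsection{Groups of Decoys}

Fix a simple shortest path from $0$ to $k+1$; its length $\theta$ is finite. Each of its edges $(i,j)$ satisfies $V_j\ll V_i$. For $j\le k$ this follows from the assumptions on the supports. For $j=k+1$ it follows from $c(i,k+1)=(D(Q_0\|V_i)-R_i)^+<\infty$.

Put $a_0=a_{k+1}\triangleq0$ and $a_i\triangleq\lfloor(M_i-1)/2\rfloor$ for $1\le i\le k$, so that $\frac1n\log(a_i+1)\to R_i$. To each edge $(i,j)$ of the path, assign a block of sequences:
\begin{center}
under $\mH_1$: \quad $a_i+1$ sequences $\sim V_i$ and $a_j$ sequences $\sim V_j$;\\
under $\mH_0$: \quad $a_i$ sequences $\sim V_i$ and $a_j+1$ sequences $\sim V_j$.
\end{center}
Under either hypothesis, the blocks use the outlier and exactly $2a_i+1\le M_i$ members of each group $i$ on the path. The ensemble is thus the union of independent blocks and of a remainder whose distribution does not depend on the hypothesis.

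Let $\phi$ be the probability that a test declares $\mH_0$, as a function of the ensemble, and suppose that $\E[\phi\mid\mH_0]\ge1-\ab$. Fix $\delta>0$. We apply \eqref{eq:move1} to one block at a time, holding the others fixed, and obtain
\begin{equation}
\E[\phi\mid\mH_1]\ge\E\Big[\phi\prod_{(i,j)}\Lambda_{ij}\,\Big|\,\mH_0\Big]\ge\big(1-\ab-o(1)\big)\,e^{-n(\theta+(k+1)\delta)} .
\end{equation}
The last step uses \eqref{eq:move2} for each of the at most $k+1$ edges. Since $\delta$ is arbitrary, Theorem~\ref{thm:path} is proven.

\subsection{Decoys Along the Geodesic}

Put $t\triangleq\Delta/(M+1)$. With $\zeta$ as in \eqref{eq:zeta}, define $P_0,\ldots,P_{M+1}$ by
\begin{equation}
\sqrt{P_j}=\cos(jt/2)\sqrt{Q_1}+\sin(jt/2)\,\zeta .
\end{equation}
Then $P_0=Q_1$ and $P_{M+1}=Q_0$. Each $\sqrt{P_j}$ is a nonnegative combination of $\sqrt{Q_0}$ and $\sqrt{Q_1}$ whose coefficients sum to at least one, so the entries of $P_j$ are bounded away from zero. Use $P_1,\ldots,P_M$ for the decoys.

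Consider the test in which one observes independent sequences, labeled $j=0,\ldots,M$, the $j$th being IID $\sim P_j$ under $\mH_1$ and IID $\sim P_{j+1}$ under $\mH_0$. Erasing the labels produces our ensemble under both hypotheses. A lower bound for the labeled problem is hence also one for ours.

Let $Z$ be the log-likelihood ratio of $\mH_0$ to $\mH_1$ in the labeled problem. It is a sum of $n(M+1)$ independent terms, each $O(t)$. Uniformly in $j$,
\begin{equation}
\sum_\xi\frac{(P_{j+1}(\xi)-P_j(\xi))^2}{P_j(\xi)}=4\big\|\sqrt{P_{j+1}}-\sqrt{P_j}\big\|^2(1+O(t))=t^2(1+O(t)).
\end{equation}
By Taylor expansion, each term has variance $t^2(1+O(t))$ and mean $\pm\frac12t^2(1+O(t))$, the sign being positive under $\mH_0$ and negative under $\mH_1$. With $s^2\triangleq n\Delta^2/M$, the variance of $Z$ is thus $(1+o(1))s^2$ and its mean is $\pm(1+o(1))s^2/2$.

If $M/n\to0$, then $s\to\infty$. For every $y$,
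\begin{equation}
p(n,\ab)\ge e^{-y}\big(1-\ab-\Pr[Z>y\mid\mH_0]\big).
\end{equation}
We take $y=(1+\epsilon)s^2/2$, apply Chebyshev's inequality, and let $\epsilon\downarrow0$ to obtain the converse part of \eqref{eq:besta}.

If $M/n\to\kappa\in(0,\infty)$, then by Lindeberg's theorem $Z$ is asymptotically $\mathcal N(\pm\Delta^2/(2\kappa),\Delta^2/\kappa)$. By the Neyman-Pearson lemma, the least error probability in the labeled problem tends to the right-hand side of \eqref{eq:bestb}. If $\kappa=\infty$, then the relative entropy $\E[Z\mid\mH_0]$ tends to zero, and Pinsker's inequality gives $p(n,\ab)\to1-\ab$. This completes the proof of Theorem~\ref{thm:best}.

\subsection{Random Decoys}

Assume $M/m_d(n)\to\infty$. The tester observes two multisets: that of the decoy PMFs, and the ensemble. We show that the total variation distance between the distributions of this pair under the two hypotheses tends to zero. The PMFs have the same distribution under both hypotheses, so this distance is the mean of the conditional distance $T$ given the PMFs. Since $1-\ab-T\le p(n,\ab)\le1-\ab$, the theorem will follow.

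We may replace the number of decoys by a Poisson variable $N$ of mean $M/2$. Indeed, if $N\le M$, then adding $M-N$ fresh decoys and their PMFs reproduces the original observation, and $\Pr[N>M]\to0$. The pairs (PMF, sequence) of the decoys now form a Poisson process of intensity
\begin{equation}\label{eq:intensity}
\tfrac M2\,\varphi(P)\,P^{\times n}(x^n)\,\mathrm dP,
\end{equation}
where $\varphi$ is the density of the PMFs.

Let $L\triangleq\lceil\sqrt n\rceil$. Complete $Q_0-Q_1$ by $u_1,\ldots,u_{d-1}$ to a basis of the vectors whose entries sum to zero. Identify the vertex $(l,y)$ of $G_L$ with the PMF
\begin{equation}
Q_1+\frac l{2L}(Q_0-Q_1)+\frac\eta L\sum_{i=1}^{d-1}y_iu_i ,
\end{equation}
where the constant $\eta>0$ is so small that all entries of these PMFs are bounded away from zero. Then $v_0=Q_0$ and $v_1=Q_1$. Distinct vertices are at least $1/(C\sqrt n)$ apart, adjacent ones are at most $C/\sqrt n$ apart, and the degrees are bounded. By dividing a small ball around each vertex into equal parts, we can give the edges $e$ disjoint cells $\mathcal C_e$ in the simplex with the following properties: all have the same volume, of order $n^{-d/2}$, and $\mathcal C_e$ lies within $C/\sqrt n$ of both endpoints of $e$.

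Fix $K\ge2$. For a vertex $v$, let $\nu_v$ be $v^{\times n}$ conditioned on $\|\tau[x^n]-v\|\le K/\sqrt n$. By Proposition~\ref{prop:hoeffding}, $\nu_v$ is within $K^{-2}$ of $v^{\times n}$ in total variation, and $\nu_v\le2v^{\times n}$. If $v\in e$, $P\in\mathcal C_e$, and $x^n$ has type $\tau$ and lies in the support of $\nu_v$, then
\begin{equation}
\log\frac{P^{\times n}(x^n)}{v^{\times n}(x^n)}=-nD(v\|P)+n\sum_\xi\big(\tau(\xi)-v(\xi)\big)\log\frac{P(\xi)}{v(\xi)}\ge-CK .
\end{equation}
Hence $P^{\times n}\ge\frac12e^{-CK}\nu_v$. It follows that \eqref{eq:intensity} dominates
\begin{equation}
\lambda\sum_{(e,v)}\mathrm{Unif}(\mathcal C_e)\otimes\nu_v,\qquad\lambda=c_KMn^{-d/2},
\end{equation}
where the sum is over all half-edges and $c_K>0$ does not depend on $n$.

The Poisson process is therefore the superposition of independent processes: one for each half-edge, and a remainder. The process of the half-edge $(e,v)$ has a Poisson number $A_{(e,v)}$ of points, of mean $\lambda$. Each of its points has a PMF uniform on $\mathcal C_e$ and an \emph{independent} sequence drawn from $\nu_v$.

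The tester does not see which PMF belongs to which sequence. Its observation of the decoys can thus be generated from $\partial A$ alone: draw $(\partial A)_e$ PMFs from each cell $\mathcal C_e$, draw $(\partial A)_v$ sequences from each $\nu_v$, and add the remainder process. Up to an error of $K^{-2}$ in total variation, the outlier under $\mH_i$ is one more sequence from $\nu_{v_i}$. Up to this error, the whole observation under $\mH_i$ is generated from $\partial A+\delta_{v_i}$ by a procedure that does not depend on $i$.

For $d=1$, $d=2$, and $d\ge3$, respectively, the quantities $\lambda/L$, $\lambda/\log L$, and $\lambda$ are of order $M/m_d(n)$. Proposition~\ref{prop:grid} hence applies, and the total variation distance between the hypotheses is at most $2K^{-2}+o(1)$. Letting $K\to\infty$ completes the proof of Theorem~\ref{thm:random}.

\section{Final Remarks}\label{sec:final}

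It matters that the tester knows the PMF of each decoy. If every decoy instead chose secretly between $Q_0$ and $Q_1$ by a fair coin, then the test would be no easier than distinguishing a binomial variable from its shift by one, and any $M\to\infty$ would hide the outlier. Theorem~\ref{thm:best} shows that publishing the PMFs raises the required number to the order of $n$.

Comparing Theorems~\ref{thm:best} and~\ref{thm:random}, we see that a random background hides the outlier with the optimal order of $M$ only when the alphabet is binary. We have not determined the error probability for a random background when $M$ is proportional to $m_d(n)$. For $d\ge3$, the number of decoys within sampling noise of a given PMF is then of constant order. This resembles the regime in which Peres and Sly \cite{PS} found a phase transition for perturbed lattices.

\end{document}
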